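# Curvature-Constrained Vector Fields in Three Dimensions: Finite-Time Guidance and a Braid-Index Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract—** A robot with minimum turning radius $\rho$ can follow a guiding vector field exactly only if the integral curves of the field have curvature at most $1/\rho$. Recent designs achieve this for circles in the plane. We study time-invariant fields for smooth simple closed paths in $\mathbb R^3$. First, we construct curvature-constrained fields without singular points that bring almost every initial point to the path in finite time. They exist for every planar path of curvature below $1/\rho$, and for every path whose reach is at least a universal multiple of $\rho$. For each knot type of braid index $b$, they also exist for suitable paths of length arbitrarily close to $2\pi\rho b$. Second, we prove a converse. If a closed path of length $L$ is an integral curve of a continuous field that is nonsingular and obeys the curvature bound within distance $\rho$ of the path, then its braid index is at most $C(L/\rho)^{16}$, with $C$ universal. The shortest guided length of a knot type is therefore polynomially equivalent to its braid index. The shortest flyable length is governed by the bridge number instead, and the ratio of the two lengths is unbounded.

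## I. Introduction

Fixed-wing aircraft and underwater vehicles often repeat a closed route in three-dimensional space, and their actuators impose a minimum turning radius $\rho$. A guiding vector field provides feedback for such tasks by assigning a direction of motion to every position [3], [4]. The turning limit then applies to all integral curves of the field, since a disturbance may place the robot on any of them.

Qiao et al. [2] constructed a planar curvature-constrained field with a circular limit cycle. Xiao et al. [1] obtained finite-time convergence with continuous curvature. Their *finite-time curvature-constrained vector field* (FT-C2VF) uses a circle of radius larger than $2\rho$, and they list general paths and three-dimensional motion as future work. Fields for general spatial paths are constructed in [4], using a virtual coordinate, and in [5], which obtains almost-global convergence to a tube around the path. Neither construction prescribes a curvature bound.

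This leaves a basic question: *can every closed route that the robot can fly be guided by such a field, at least after the route is reshaped at a moderate cost in length?*

There are two challenges. The first is to attract almost all of space to the path when the path itself uses nearly all the available curvature. The second is that a curvature bound controls the derivative of the field in only one direction. The Jacobian may be arbitrarily large, and oppositely directed parts of the path may be arbitrarily close. It is therefore not evident that a field restricts the topology of a route any more than the turning limit does.

We show that it does. By Milnor's theorem [6], flying a knotted route takes a length of at least $2\pi\rho$ times its *bridge number*, and a comparable length suffices [7]. For guidance by a nonsingular field, the relevant invariant is the *braid index*, which can be arbitrarily larger.

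The contributions are as follows.

First, we construct singularity-free FT-C2VFs on $\mathbb R^3$ for planar paths of curvature below $1/\rho$, for thin closed braids, and for all paths of sufficiently large reach (Theorem 1).

Second, we prove that a closed integral curve of length $L$ has braid index at most $C(L/\rho)^{16}$, provided the field is continuous, nonsingular and curvature-constrained within distance $\rho$ of it (Theorem 2). No convergence, differentiability or uniqueness of solutions is assumed.

Third, we deduce that a family of knot types can be guided by singularity-free fields within a common length budget if and only if its braid indices are bounded (Theorem 3). For these fields, the question above has a negative answer.

The closest earlier bounds concern single curves. Diao [8] bounds the braid index by length divided by thickness, whereas our paths have no lower bound on thickness. Ekholm and Weistrand [9] characterize the braid index by the total curvature of holonomic curves. Our local analysis is related to the rigidity of fibrations of $\mathbb R^3$ by straight lines [10], [11]. In particular, separation by crossing signs appears for exact lines in Harrison's No Canyon Lemma [10]. The constructions use the Hopf field, a variant of Wilson's plug [12], and Rantzer's density argument [13], which is also used in [5].

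Section II formulates the problem. Sections III and IV present the construction and the obstruction, and Section V combines them. Section VI concludes. The longer proofs are in the appendices.

*Notations:* The third coordinate $z$ is the height, $e_3$ is the upward unit vector, and $B_R$ is the closed ball of radius $R$ about the origin. The Jacobian of $F$ is $J_F$. Positive constants $c,C$ may change between occurrences and are universal unless stated otherwise.

*Basic concepts:* A *path* is an oriented $C^\infty$ embedded closed curve in $\mathbb R^3$, and its *knot type* is its isotopy class. Its *reach* is the supremum of the radii within which every point has a unique nearest point on it. The *braid index* $b$ is the least number of strands in a closed braid of that type. The *bridge number* $\beta\le b$ is the least number of local maxima of height on a path of that type. We use four classical facts.

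- **(F1)** The total curvature of a path is at least $2\pi\beta$ [6].
- **(F2)** Smooth every crossing of a knot diagram compatibly with the orientation. The number of resulting circles, called Seifert circles, is at least $b$ [14].
- **(F3)** For a bounded continuous vector field, the solutions through a given point on a given compact time interval form a compact connected set in the uniform topology [15].
- **(F4)** If a closed subset of a closed three-dimensional ball separates two points, then one of its connected components separates them. This is the Phragmén–Brouwer property [16, Ch. II].

## II. Problem Formulation

### A. Kinematic Model and Curvature Constraints

In arc-length time, the position $\xi$ and unit heading $d$ of the robot satisfy

$$\dot\xi=d,\qquad \|\dot d\|\le\bar\kappa:=1/\rho. \tag{1}$$

**Definition 1.** A *$\kappa$-field* is a continuous unit vector field $\chi$ such that $t\mapsto\chi(\xi(t))$ is $\kappa$-Lipschitz along every solution of $\dot\xi=\chi(\xi)$.

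A robot aligned with a $\bar\kappa$-field can follow it without violating (1). For a nowhere-zero $C^1$ field $F$, the curvature vector of the integral curves is

$$k_F=\frac{(J_FF)^\perp}{\|F\|^2}, \tag{2}$$

where $\perp$ denotes the component orthogonal to $F$.

### B. Finite-Time Guidance of Spatial Paths

Global convergence to a closed path is topologically obstructed [4]. We therefore adapt the definition in [1] as follows.

**Definition 2 (Singularity-free FT-C2VF).** A $\bar\kappa$-field on $\mathbb R^3$ is a *singularity-free FT-C2VF* for a path $\Gamma$ if:

1. It is smooth off $\Gamma$, its curvature vector is continuous everywhere, and its forward solutions are unique.
2. $\Gamma$ is a Lyapunov stable integral curve.
3. Every point of an open set of full measure reaches $\Gamma$ in finite time.

**Problem 1.** For a knot type $\mathcal K$, let $L_g(\mathcal K)$ be the infimum of the lengths of paths of type $\mathcal K$ that admit a singularity-free FT-C2VF. Let $L_f(\mathcal K)$ be the infimum over paths of type $\mathcal K$ with curvature at most $\bar\kappa$. Estimate the *guided length* $L_g$ and compare it with the *flyable length* $L_f$.

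## III. Design of Singularity-Free Curvature-Constrained Vector Fields

We treat invariance and convergence separately. A *carrier* of $\Gamma$ is a smooth, nowhere-zero, divergence-free field that has $\Gamma$ as an oriented integral curve and equals a constant unit vector outside a compact set.

**Proposition 1 (Convergence).** If $\Gamma$ has a carrier whose maximum curvature is below $\bar\kappa$, then $\Gamma$ admits a singularity-free FT-C2VF.

*Proof:* See Appendix A-A. ∎

**Proposition 2 (Carriers).** Let $\epsilon,r>0$.

1. A planar path of maximum curvature $k$ has a carrier of curvature at most $k+\epsilon$.
2. Every knot type contains a path of length at most $2\pi rb+\epsilon$ with a carrier of curvature at most $1/r+\epsilon$.
3. Every path $\Gamma$ has a carrier of curvature at most $C/\operatorname{reach}(\Gamma)$.

*Proof:* See Appendix A-B. ∎

**Theorem 1.** A singularity-free FT-C2VF on $\mathbb R^3$ exists:

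1. for every planar path of maximum curvature below $\bar\kappa$;
2. for some path of any prescribed knot type with length at most $2\pi\rho b+\epsilon$, for any $\epsilon>0$;
3. for every path of reach at least $C\rho$.

*Proof:* Combine Propositions 1 and 2. In part 2, take $r$ slightly larger than $\rho$. ∎

**Remark 1.** Part 1 covers every circle of radius $r>\rho$. For the periodic monitoring task of [1] at speed $v$, a spatial field can thus provide a recurrence period arbitrarily close to the optimum $2\pi\rho/v$. ◀

## IV. The Braid-Index Obstruction

At scales much smaller than $\rho$, integral curves are nearly straight. We call a field *$\epsilon$-straight* if it is an $\epsilon$-field on $B_{1/\epsilon}$. Two nonparallel integral curves of such a field pass each other with a definite handedness.

**Lemma 1 (Crossing sign).** Fix $R\ge1$ and $\mu\in(0,1)$. For sufficiently small $\epsilon$, every $\epsilon$-straight field has a symmetric, locally constant function

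$$\sigma:\{(x,y)\in B_R\times B_R:\|\chi(x)\times\chi(y)\|\ge\mu\}\to\{\pm1\}$$

such that

$$\sigma(x,y)\,\langle x-y,\chi(x)\times\chi(y)\rangle\ge-C_{R,\mu}\,\epsilon\|x-y\|. \tag{3}$$

Its values do not depend on $R$ or $\mu$.

Three disjoint lines can have arbitrary crossing signs. A field that fills the space between them forces the signs to agree.

**Lemma 2 (Three strands).** Fix $R$, and let $\chi$ be $\epsilon$-straight with $\epsilon$ sufficiently small. If $x_1,x_2,x_3\in B_R$ and $|\det(\chi(x_1),\chi(x_2),\chi(x_3))|\ge1/2$, then

$$\sigma(x_1,x_2)=\sigma(x_1,x_3)=\sigma(x_2,x_3).$$

*Proofs:* See Appendices B-A and B-B. ∎

A *braid* over a compact height interval $I$ is a finite family of disjoint piecewise smooth strands, each a graph over $I$ and each oriented upward or downward. We write $a(z)$ for the point of strand $a$ at height $z$. The braid is *coherent* if all its orientations agree.

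For a horizontal unit vector $\nu$, write $a\prec_\nu a'$ if $a'(z)-a(z)$ is a positive multiple of $\nu$ for some $z\in I$. An ordered partition of the strands into groups is *$\nu$-layered* if $a\prec_\nu a'$ never holds with $a'$ in an earlier group than $a$.

A coherent braid has *depth* zero. A braid has depth at most $j+1$ if, for some $\nu$, it has a $\nu$-layered partition into groups of depth at most $j$. Depth ignores all twisting within a coherent group. The next lemma limits the entanglement of oppositely directed integral curves.

**Lemma 3 (Opposite strands).** There are universal constants $\eta,\epsilon_0>0$ with the following property. Let $\chi$ be $\epsilon$-straight with $\epsilon\le\epsilon_0$. Call an arc of an integral curve *axial* if it lies in $B_1$ and its tangent stays within $\eta$ of $e_3$ or of $-e_3$. There is a $C\epsilon$-Lipschitz function $g$ of the horizontal coordinates such that every braid of axial arcs contained in $\{z\le g\}$, or contained in $\{z\ge g\}$, has depth at most one.

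**Lemma 4 (Straightening).** A braid of depth at most three in an open convex set is isotopic within that set, with endpoints fixed, to a braid in which each strand consists of at most ten straight segments and one further arc. The further arcs form coherent braids, called *bundles*. Each bundle can be made arbitrarily $C^1$-close to its own straight segment, and these segments are disjoint.

*Proofs:* See Appendices B-C and B-D. ∎

We now state the main result.

**Theorem 2.** Let $\Gamma$ be a path of length $L$. If $\Gamma$ is an integral curve of a $\bar\kappa$-field defined on its $\rho$-neighborhood, then

$$b(\Gamma)\le C\,(L/\rho)^{16}. \tag{4}$$

*Proof:* See Appendix B-E. ∎

**Remark 2.** Nothing is assumed outside this neighborhood. The theorem therefore covers fields with arbitrary singular sets at distance greater than $\rho$ from the path. It also covers the non-Lipschitz fields used for finite-time convergence. ◀

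## V. Shortest Guided Paths and Comparison with Flyable Paths

**Theorem 3.** Every knot type $\mathcal K$ satisfies

$$c\,\rho\,b(\mathcal K)^{1/16}\le L_g(\mathcal K)\le2\pi\rho\,b(\mathcal K). \tag{5}$$

Hence $L_g$ is bounded on a family of knot types if and only if the braid index is bounded on it. If $b(\mathcal K)=\beta(\mathcal K)$, as for the unknot and all torus knots, then $L_g(\mathcal K)=2\pi\rho\,b(\mathcal K)$.

*Proof:* The bounds are Theorem 2 and part 2 of Theorem 1. The last assertion follows because $L_g\ge L_f\ge2\pi\rho\beta$ by (F1). ∎

**Example 1.** The flyable length satisfies $L_f\le C\rho\beta$, by the braid-and-loops construction of [7]. Write the knot as a plat on $2\beta$ strands over a height interval of length $\rho$. Scale it horizontally so that its endpoints have horizontal positions $(\pm\delta,j\delta)$, $1\le j\le\beta$. Close it above and below by keyhole-shaped loops in the planes $\xi_2=j\delta$, each with curvature at most $\bar\kappa$ and length $O(\rho)$. The curvature of the braided part tends to zero with $\delta$.

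The twist knot $\mathcal K_n$ with $2n+1$ crossings has $\beta=2$ and $b=n+1$ [8]. Thus

$$L_f(\mathcal K_n)\le C\rho,\qquad L_g(\mathcal K_n)\ge c\rho\,n^{1/16}.$$

All these knots can be flown within one length budget. No budget suffices to guide all of them by singularity-free fields, however the paths are reshaped. ◀

## VI. Conclusion and Future Work

For singularity-free curvature-constrained fields in $\mathbb R^3$, the shortest guided route of a given knot type is determined, up to polynomial factors, by its braid index. The upper bound is realized with almost-global finite-time convergence, while the lower bound follows from local invariance alone.

Three questions remain.

1. The exponent in (4) is not claimed to be sharp. We do not know whether $L_g=2\pi\rho b$ always holds.
2. Our construction gives no explicit settling-time bound and imposes no limit on the climb angle.
3. We have not designed a controller for initial headings that are not aligned with the field.

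## Appendix A: Proofs for Section III

### A. Proof of Proposition 1

Let $F$ be the carrier, and rotate so that its constant value is $e_3$. Constants in this proof may depend on $F$. We make three modifications, each keeping the supremum of the curvature below $\bar\kappa$.

*1) Return flow.* The Hopf field

$$H(\xi)=\frac{\big(2\xi_1\xi_3-2\xi_2,\;2\xi_2\xi_3+2\xi_1,\;1+\xi_3^2-\xi_1^2-\xi_2^2\big)}{(1+\|\xi\|^2)^3}$$

satisfies $\operatorname{div}H=0$, $\|H\|=(1+\|\xi\|^2)^{-2}$, $\|J_H\|\le C\|H\|$ and $H(0)=e_3$.

Write $H-e_3=\operatorname{curl}A$ with $A=O(\|\xi\|^2)$ near the origin. Multiply $A$ by a cutoff at a small scale and subtract its curl from $H$. This gives a nowhere-zero divergence-free field $\tilde H$, equal to $e_3$ near the origin and to $H$ outside $B_1$.

For large $R$, the field $F_1=F-e_3+\tilde H(\cdot/R)$ equals $F$ near $\Gamma$ and wherever $F\ne e_3$. Elsewhere it equals $\tilde H(\cdot/R)$, whose curvature is $O(1/R)$.

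*2) Attraction in a thin tube.* Take tubular coordinates $(s,y)$ with $y\in\mathbb R^2$ and $\Gamma=\{y=0\}$. Replacing $y_1$ by the integral of the Jacobian with respect to $y_1$ makes them volume-preserving. The $y$-component of $F_1$ is $O(\|y\|)$.

Choose $\phi$, smooth on $(0,\infty)$, equal to $r^{5/3}$ on $[0,1]$, nondecreasing on $[0,2]$, nonincreasing on $[2,3]$, and zero afterward. With $r=\|y\|/\delta$, put

$$W=-\delta^{3/4}\,\frac{\phi(r)}r\,\frac y{\|y\|}.$$

On $r\le3$, the terms $W$, $J_{F_1}W$ and $J_WF_1$ are $O(\delta^{3/4}r^{2/3})$, and $J_WW=O(\delta^{1/2}r^{1/3})$. By (2), the curvature vector of $F_1+W$ extends continuously across $\Gamma$ and tends uniformly to that of $F_1$ as $\delta\to0$.

On the closure of $U=\{\|y\|<2\delta\}$, for small $\delta$,

$$\frac{d}{dt}\|y\|\le C\delta r-\tfrac14\delta^{3/4}r^{2/3}\le-\tfrac18\delta^{3/4}r^{2/3}. \tag{6}$$

Hence $U$ is forward invariant, $\Gamma$ is stable, and every solution in $U$ reaches $\Gamma$ in finite time and stays on it. In particular, forward solutions are unique. Outside $U$,

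$$\operatorname{div}W=-\delta^{-1/4}\phi'(r)/r\ge0.$$

*3) Expansion outside the tube.* Fix $p\in\Gamma$. Let $Y$ be $-(\xi-p)/\|\xi-p\|^5$ multiplied by a cutoff that vanishes near $\Gamma$ and equals one outside $U$. Outside $U$, we have $\operatorname{div}Y=2\|\xi-p\|^{-5}>0$. Moreover, $\|Y\|+\|J_Y\|\le C_\delta\|F_1\|$ everywhere.

For sufficiently small $\delta'>0$, the field $F_2=F_1+W+\delta'Y$ is therefore nowhere zero and has curvature below $\bar\kappa$. It also satisfies (6) with a smaller constant.

*4) Almost-global convergence.* Let $m=(1+\|\xi\|^2)^{-2}$, which is integrable, and let $\Phi_t$ be the forward flow of the bounded field $F_2/m$. The set $Z$ of points that never enter $U$ is closed, and $\Phi_t(Z)\subset Z$. Liouville's formula gives

$$0\ge\int_{\Phi_1(Z)}m-\int_Zm=\int_0^1\!\int_{\Phi_t(Z)}\operatorname{div}F_2\;d\xi\,dt.$$

The integrand is positive, so $Z$ has measure zero. The required field is $\chi=F_2/\|F_2\|$. ∎

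### B. Proof of Proposition 2

Let $\zeta$ be a smooth even function that equals one on $[-1,1]$, vanishes outside $[-2,2]$, and is nonincreasing on $[0,\infty)$.

*1) Planar paths.* Place $\Gamma$ in $\{z=0\}$. Take area-preserving collar coordinates $(s,u)$, with $\Gamma=\{u=0\}$ and $s$ its arc length. Define

$$f=\zeta(u/\delta)\zeta(\delta z),\qquad\Psi=u(1-f),\qquad F=f\,\partial_s-\Psi_z\,\partial_u+\Psi_u\,\partial_z.$$

This field is divergence-free. It equals $\partial_s$ near $\Gamma$ and extends by $e_3$ outside a compact set. Since $\Psi_u\ge1-f$, it has no zeros.

The quantities $f$, $\Psi_u$ and $\Psi_z/\delta^2$ are fixed smooth functions of $(u/\delta,\delta z)$. Both arguments change at rate $O(\delta)$ along solutions. If $T(s)$ is the unit tangent of $\Gamma$, the Euclidean velocity is therefore $fT+\Psi_ue_3+O(\delta)$ and the acceleration is $f^2T'+O(\delta)$. The curvature is at most

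$$\frac{kf^2}{f^2+\Psi_u^2}+O(\delta)\le k+O(\delta).$$

*2) Closed braids.* Apply part 1 to a circle of radius $r$, and write $y=(u,z)$. Represent the knot type by a smooth closed $b$-strand braid in the model solid torus $\{\|y\|<1\}$.

This braid is an integral curve of $\partial_s+V(s,y)$, where $V$ is periodic in $s$, divergence-free in $y$, and supported in $\|y\|<1$. To obtain $V$, take near each strand a linear stream function with the velocity of that strand, cut it off, and add the resulting fields.

Now add $\delta'V(s,y/\delta')$ to $F$, with $\delta'\ll\delta$. This term and its derivative along solutions are $O(\delta')$. The curvature changes by $O(\delta')$, and the scaled braid has length $2\pi rb+O(\delta')$.

*3) General paths.* Scale so that the reach is one. The arc-length parametrization $\gamma$ then satisfies $\|\gamma''\|\le1$. We first approximate $\gamma$ by a curve with no vertical tangent.

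Inscribe a polygon with parameter step $h$. Move its vertices horizontally, one at a time, by at most $h^2$. Keep the horizontal projection of each new vertex at distance $ch^2$ from those of the fixed vertices at most two indices away. Also keep it at that distance from the line through any two fixed vertices with which it forms a consecutive triple. This is possible for small $c$, since at most four discs and three strips are excluded. Every consecutive triple then projects to a triangle of area at least $ch^4$.

Mollify at scale $h/4$ to obtain $\tilde\gamma$. Then

$$\tilde\gamma-\gamma=O(h^2),\qquad\tilde\gamma'-\gamma'=O(h),\qquad\tilde\gamma''=O(1).$$

Each $\tilde\gamma'$ is a convex combination of two consecutive edge velocities, so its horizontal part is bounded below in terms of $h$. Higher derivatives are also bounded in terms of $h$.

The curvature bound and the proximity to $\gamma$ give $\tilde\gamma$ an embedded tube whose radius is independent of small $h$. In this tube, let $s$ be the nearest-point parameter, $y$ the normal displacement, and $T(s)$ the unit tangent. Choose cutoffs $f_1,f_2$ of $\|y\|$, supported in the tube, with $f_1=1$ near $y=0$ and $f_2=1$ on the support of $f_1$.

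Fix $h$ comparable to a small universal constant. The map $\Theta=\mathrm{id}+f_1\cdot(\gamma-\tilde\gamma)(s)$ has derivative $I+O(h)$. It is therefore a diffeomorphism taking $\tilde\gamma$ to $\gamma$, and its second derivatives are universally bounded. Set

$$F=e_3+Mf_2T-\operatorname{curl}\big(f_1\langle T\times e_3,y\rangle T\big).$$

This field is divergence-free, because $\nabla s$ is parallel to $T$ and $\nabla\|y\|$ is orthogonal to $T$. On $\tilde\gamma$ it equals $(M+\langle e_3,T\rangle)T$.

For a large universal $M$, we have $\|F\|\ge1$ on the support of $f_1$. Elsewhere $\|F\|\ge c$, since $T$ stays away from $-e_3$. Also $\|J_F\|\le C$. The field $(J_\Theta F/\det J_\Theta)\circ\Theta^{-1}$ is thus a carrier of $\Gamma$ with curvature at most $C$. ∎

## Appendix B: Proofs for Section IV

### A. Proof of Lemma 1

Let $\alpha_x,\alpha_y$ be solutions through $x,y$ on $|t|\le8R/\mu$, and let $n$ be the unit vector along $\chi(x)\times\chi(y)$. Consider the equation

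$$\alpha_x(t)-\alpha_y(u)=hn. \tag{7}$$

With $w=(t,u,h)$, it reads $x-y+Aw+E(w)=0$, where $A=[\chi(x),-\chi(y),-n]$. Here $\|A^{-1}\|\le2/\mu$, $E(0)=0$, and $E$ is $C_{R,\mu}\epsilon$-Lipschitz.

For small $\epsilon$, the contraction principle gives a unique solution in $\|w\|\le8R/\mu$. It satisfies $\|w\|\le4\|x-y\|/\mu$. Taking the inner product with $n$ gives

$$|h-\langle x-y,n\rangle|\le C_{R,\mu}\,\epsilon\|x-y\|. \tag{8}$$

The two curves cannot meet, because their tangents are everywhere different. Hence $h\ne0$.

By uniqueness, $h$ depends continuously on the two curves. By (F3), its sign does not depend on which solutions through $x,y$ were chosen. Define $\sigma(x,y)=\operatorname{sgn}h$.

The Arzelà–Ascoli theorem shows that $\sigma$ is locally constant. Symmetry and independence of $R,\mu$ follow from the uniqueness in (7), and (8) gives (3). ∎

### B. Proof of Lemma 2

By symmetry, it suffices to prove $\sigma(x_1,x_3)=\sigma(x_2,x_3)$. Put $d_i=\chi(x_i)$. Let $y_1,y_2,y_3$ be linear coordinates in the basis $d_1,d_2,d_3$, scaled by a factor depending only on $R$ so that $|y_j(x_i)|\le1$. Let $Q=\{|y_1|,|y_2|,|y_3|\le5\}$.

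For $i=1,2$ and small $\epsilon$, there is an arc $A_i\subset Q$ of an integral curve through $x_i$ on which $y_i$ takes every value in $[-3,3]$. For a small $\mu=\mu(R)$, both arcs avoid

$$P=\{x\in Q:\|\chi(x)\times d_3\|\le\mu\}.$$

Suppose that the two signs differ. Since $\sigma(\cdot,x_3)$ is locally constant on $Q\setminus P$, the set $P$ separates $x_1$ from $x_2$. By (F4), one component $P_0$ of $P$ separates $A_1$ from $A_2$.

On $P_0$ we have $\chi=\pm d_3+O(\mu)$ with a fixed sign, and both $\sigma(\cdot,x_1)$ and $\sigma(\cdot,x_2)$ are constant. By (3), each of $y_2-y_2(x_1)$ and $y_1-y_1(x_2)$ has a fixed sign on $P_0$, up to an error smaller than one when $\mu$ and then $\epsilon$ are small. Thus, for some signs $\tau_1,\tau_2$,

$$P_0\subset\{\tau_1y_1\ge-2\}\cap\{\tau_2y_2\ge-2\}.$$

The complement of this quadrant in $Q$ is connected, avoids $P_0$, and meets both $A_1$ and $A_2$. This is a contradiction. ∎

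### C. Proof of Lemma 3

We may assume that there are an upward axial arc $a^\uparrow$ and a downward axial arc $a^\downarrow$. Extend them as integral curves when necessary.

Choose a small universal $\lambda$, then $\eta\ll\lambda$, and finally $\epsilon_0$. Put $M=100/\lambda$, and let $\mathcal C$ be the closed cylinder about the origin with radius $2M$ and heights $|z|\le2M$. For a horizontal unit vector $w$, define

$$\Sigma=\{x\in\mathcal C:\langle\chi(x),e_3\rangle=0\},\qquad Z(w)=\{x\in\Sigma:\angle(\chi(x),w)\le\lambda\}.$$

*1) One direction of every horizontal frame is missing.* Let $w_i$, $i\in\mathbb Z/4$, be successive counterclockwise quarter-turns of a horizontal unit vector. Suppose that every $Z(w_i)$ contains a point $x_i$.

Apply Lemma 2 to $x_i,x_{i+1}$ and a point of $a^\uparrow$ or $a^\downarrow$. All the signs $\sigma(x_i,x_{i+1})$, $\sigma(x_i,a^\uparrow)$ and $\sigma(x_i,a^\downarrow)$ then have a common value $\sigma_0$.

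Move $x_i$ along an integral curve to its crossing (7) with $a^\uparrow$. The signs are unchanged, and the new point is

$$p_i=a^\uparrow(z_i)+h_in_i,\qquad\sigma_0h_i>0,$$

where $n_i$ is within $O(\lambda)$ of $N_i=w_i\times e_3$. Let $v=a^\downarrow(z_0)-a^\uparrow(z_0)$, which is nonzero, and put

$$D=\|v\|+\max_i|h_i|+\max_{i,j}|z_i-z_j|>0.$$

Inequality (3) for the pairs $(p_i,a^\downarrow(z_i))$ and $(p_i,p_{i+1})$ gives

$$\sigma_0\langle v,N_i\rangle\ge|h_i|-C\lambda D,\qquad\sigma_0(z_i-z_{i+1})\ge-C\lambda D.$$

Here $C$ is independent of $\lambda$, by the choice of $\eta$ and $\epsilon_0$. Since $N_{i+2}=-N_i$, the first inequalities force $|h_i|,\|v\|\le C\lambda D$. Since the differences $z_i-z_{i+1}$ sum to zero, the second force $|z_i-z_j|\le C\lambda D$. Hence $D\le C\lambda D$, a contradiction for small $\lambda$.

*2) Construction of $g$.* Apply step 1 to two frames that differ by $45^\circ$. This gives horizontal unit vectors $\nu_1,\nu_2$, at an angle of $45^\circ$ or $135^\circ$, with $Z(-\nu_1)=Z(-\nu_2)=\varnothing$. If some $Z(\nu_i)$ is also empty, take $g\equiv3M$.

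Otherwise, Lemma 2 gives $\sigma(x,y)=\sigma(x,a^\uparrow)=\sigma(y,a^\uparrow)$ for all $x\in Z(\nu_1)$ and $y\in Z(\nu_2)$. Thus $\sigma$ is constant on this product. The vector $\chi(x)\times\chi(y)$ is vertical, has a fixed orientation, and has length at least $1/2$. After possibly exchanging the indices, (3) gives

$$z(y)-z(x)\ge-C\epsilon\|x-y\|.$$

Let a bar denote horizontal projection. Since $x\ne y$, it follows that $z(y)-z(x)+2C\epsilon\|\bar x-\bar y\|>0$. Let $2\delta>0$ be the minimum of this expression on the compact product, and set

$$g(\xi)=\delta+\max_{x\in Z(\nu_1)}\big(z(x)-2C\epsilon\|\bar\xi-\bar x\|\big).$$

Then $Z(\nu_1)\subset\{z<g\}$ and $Z(\nu_2)\subset\{z>g\}$. In all cases, each of the regions $\mathcal C\cap\{z\le g\}$ and $\mathcal C\cap\{z\ge g\}$ misses $Z(\nu)\cup Z(-\nu)$ for some $\nu$.

*3) Layering.* Consider a braid of axial arcs in $\mathcal H=\mathcal C\cap\{z\le g\}$, with $\nu$ as above. The other region is treated symmetrically. Since $\mathcal H$ meets $B_1$, we have $g\ge-2$ on $\mathcal C$, so $\mathcal H$ is homeomorphic to a closed ball.

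Take two oppositely oriented strands of the braid. The sign of $\langle\chi,e_3\rangle$ shows that $\Sigma$ separates them in $\mathcal H$. By (F4), one component $P$ of $\Sigma\cap\mathcal H$ separates them.

On $P$, the quantity $\langle\chi\times e_3,\nu\rangle$ has constant sign and modulus at least $\sin\lambda$. For each strand $a$, the sign $\sigma$ is constant on $P\times a$. By (3), there is a sign $\tau_a$ such that

$$P\cap(p+K_{\tau_a})=\varnothing\quad\text{for all }p\in a, \tag{9}$$

where $K_\pm$ is the closed convex cone of half-angle $\lambda/2$ about $\pm\nu$.

Put $o_\pm=M(\pm\nu-\tfrac\lambda4e_3)$. For any strand point $p$, the segment from $p$ to $o_\pm$ lies in $p+K_\pm$. It descends with slope at least $\lambda/5>\operatorname{Lip}g$, so it also lies in $\mathcal H$. By (9), each strand $a$ lies in the component of $\mathcal H\setminus P$ that contains $o_{\tau_a}$. The two chosen strands therefore have different signs $\tau$, and $P$ separates $o_+$ from $o_-$.

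Suppose that $\tau_a=+$ and $a\prec_\nu a'$, with $p\in a$ and $p'=p+t\nu\in a'$, $t>0$. The segment from $p'$ to $o_+$ lies in $\mathcal H$ and in the convex set $p+K_+$. It avoids $P$, so $\tau_{a'}=+$. Consequently, the two chosen strands cannot lie on a common directed cycle of $\prec_\nu$.

The two strands were arbitrary, so every strongly connected component of this relation is coherent. Ordering the components compatibly with the relation gives a $\nu$-layered partition. ∎

### D. Proof of Lemma 4

Given a $\nu$-layered partition, translate its $j$th group by $tj\nu$, with $t\ge0$. No collision occurs, because a collision would give a relation $\prec_\nu$ from a later group to an earlier one.

The endpoints move linearly in $t$. The original braid is therefore isotopic, with endpoints fixed, to a concatenation of straight segments, the translated braid, and straight segments. For large $t$, the groups lie in disjoint vertical cylinders that are as far apart as desired.

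Repeat within the groups. After three rounds, each strand has six straight segments, and the remaining arcs form coherent braids in disjoint cylinders. Contract each coherent braid horizontally toward the axis of its cylinder. This adds two segments per strand and produces the bundles.

Finally, choose a segment in the given convex set that spans the height interval. Contract the whole braid horizontally toward it, and join it to the original endpoints by two more segments per strand. The same contraction, applied to the whole isotopy, keeps the isotopy in the convex set. ∎

### E. Proof of Theorem 2

Scale so that $\rho=1$. Then $L\ge2\pi$ by (F1). Put $\ell=c_1L^{-4}$, where $c_1$ is a small universal constant chosen last. Let $\gamma$ be the arc-length parametrization of $\Gamma$.

*1) Cubes and passes.* Averaging over translations and applying Sard's theorem gives a cubic grid of mesh $\ell$ such that $\Gamma$ misses its edges and crosses its faces transversally, at $n\le2L/\ell$ points. The path meets at most $n$ cubes. Fix one such cube $Q$, with $n_Q$ crossing points on its boundary.

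Choose a maximal set of parameters $s_j$ with $\gamma(s_j)\in Q$ and mutual cyclic distances at least one. There are at most $L$ of them. The curvature bound gives

$$\|\gamma(s)-\gamma(s_j)\|\ge\tfrac12|s-s_j|\qquad\text{for }|s-s_j|\le1.$$

Thus $\Gamma\cap Q$ is covered by the disjoint arcs $|s-s_j|\le4\ell$, whose endpoints lie outside $Q$. We call these arcs *passes*.

There is a unit vector $e$ with $|\langle e,\gamma'(s_j)\rangle|\ge1/(2L)$ for all $j$, because the excluded bands cover at most half of the sphere. In $Q$, use the stretched height $z=L\langle e,\xi\rangle$, together with orthonormal coordinates on $e^\perp$. Each pass is then a graph over $z$. Its horizontal velocity with respect to $z$ has norm at most $3$ and stays within $CL\ell$ of its value $v_j$ at $s_j$.

*2) Clusters.* Call two passes *fast* if $\|v_i-v_j\|\ge C_1L^3\ell$. The relative velocity of a fast pair stays in a sector of angle at most $C/(C_1L^2)$. There are at most $L^2$ pairs. For a large universal $C_1$, some horizontal direction $\nu$ is therefore never parallel to the relative velocity of any fast pair. The relative position of a fast pair is then parallel to $\nu$ at no more than one height.

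A *cluster* is a class of the equivalence relation generated by the pairs that are not fast. Within a cluster, velocities differ by at most $CC_1L^4\ell=CC_1c_1$.

For each cluster, apply the horizontal shear that removes one of its velocities $v_j$. Then place the origin at a point of $\Gamma\cap Q$ and rescale by $1/(24L\ell)$. These operations preserve the relations $\prec$. The complete linear map, including the stretch, has singular values between $1/(96L\ell)$ and $1/(6\ell)$.

A linear map multiplies a curvature bound by at most its largest singular value divided by the square of its smallest. The transformed and normalized field is therefore $\epsilon$-straight with

$$\epsilon=CL^2\ell=Cc_1/L^2.$$

For small $c_1$, the passes of the cluster are axial. Lemma 3 supplies a graph $z=g$ for this cluster. Each pass of the cluster meets the graph at most once, since $z-g$ increases strictly with height along it.

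*3) Braids of depth at most three.* Call a height an *event* if, at that height:

- a pass crosses $\partial Q$;
- the relative position of a fast pair is parallel to $\nu$; or
- a pass meets the graph of its cluster.

There are at most $n_Q+2L^2$ events. Remove a very short open interval around each, and replace the arcs of $\Gamma\cap Q$ over these intervals by their chords. Do this in every cube. For short enough intervals, the knot type is unchanged.

Over each remaining compact interval $I$, the set $\Gamma\cap Q$ is a braid with at most $L$ strands in the interior of $Q$. We show that its depth is at most three.

First, strands in different clusters form fast pairs and have no relation $\prec_\nu$ over $I$. The partition into clusters is therefore $\nu$-layered.

Second, each strand of a cluster stays on one side of its graph. Work in the coordinates of the cluster, write $I=[z_0,z_1]$, and suppose that $a$ is below the graph and $a'$ is above it. Then

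$$z_1-z_0\le g(a(z_1))-g(a'(z_0))\le C\epsilon\,\|\bar a(z_1)-\bar a'(z_0)\|.$$

Each strand moves horizontally by at most $z_1-z_0$. Hence $a'-a$ stays in a sector of angle $O(\epsilon)$ over $I$. Since $\epsilon L^2=Cc_1$ is small, some horizontal direction is parallel to none of these differences. The partition of the cluster into its lower and upper groups is layered in that direction.

Third, each of these groups has depth at most one by Lemma 3.

*4) Counting pieces.* Apply Lemma 4 to all these braids. The isotopies take place in regions with disjoint interiors. We obtain a curve isotopic to $\Gamma$ that consists of $N$ pieces, each a straight segment or a strand of a bundle, where

$$N\le C\sum_Q(n_Q+L^2)L\le CnL^3\le CL^8. \tag{10}$$

*5) Counting Seifert circles.* As the bundles are made thinner, the curve converges to an embedded polygonal graph. Choose a planar projection that is generic for this graph, and a linear function $\psi$ on the plane that is nonconstant on every projected edge. Take the bundles thin and in general position. Then $\psi$ is monotone on every piece.

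Two pieces whose limiting segments lie on different lines cross at most once in the diagram. If their limiting segments lie on the same line, the pieces are either disjoint in projection, in the same bundle, or adjacent in the limit. In the last two cases they are traversed in the same direction. Hence there are at most $N^2/2$ crossings at which $\psi$ increases along one piece and decreases along the other.

Oriented smoothing creates two local extrema of $\psi$ at each such crossing and none at the other crossings. All remaining extrema occur at the $N$ endpoints of the pieces. Every Seifert circle contains at least two extrema, so there are at most $(N+N^2)/2\le N^2$ Seifert circles. By (F2) and (10),

$$b(\Gamma)\le N^2\le CL^{16}.\qquad∎$$
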